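# Semi-Randomized Block Kaczmarz Methods with Shared Samples: Upper and Lower Bounds for All Right-Hand Sides at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-randomized Kaczmarz methods of Wu and Chang draw $s$ rows at random and project onto the $k$ of them with the largest residuals. For multiple right-hand sides, one sample serves every column. Their convergence factor then depends on the sample alone, but it requires a sample of full column rank. We ask how long one sequence of samples, of any size, takes to halve the squared error for all consistent right-hand sides at once. Let $A$ be $m\times n$ with unit rows and full column rank, and let $\kappa=\|A\|_F/\sigma_{\min}(A)$. In exact arithmetic, the expected number of iterations is $O(\kappa^2(1+\ln(4n)/\sqrt s))$ for $k=1$, and $O(\kappa^2+\kappa^4\ln^2(4n)/s^2)$ for every $k$. The quartic term cannot be removed. For an absolute constant $C$, large $m$, $s\le\sqrt m$ and $C\ln^2m\le k\le s/C$, we construct matrices with $\kappa^2=\Theta(m)$ that need $\Omega(\kappa^4/(s^2\ln m))$ iterations with probability at least $9/10$. A second construction gives $\Omega(\kappa^3/(s\sqrt k\ln m))$ whenever $k\ge2$ and $Ck\ln^2m\le s\le\sqrt m$. Both constructions use repeated rows, and the slow right-hand side depends on the samples.

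## 1. Introduction

We study the consistent linear system with multiple right-hand sides
$$AX=B,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times k_b}$. Throughout, $A$ has full column rank and rows of unit length, and arithmetic is exact. The methods analyzed here are unaffected by row scaling, so the normalization only fixes the meaning of the scaled condition number
$$\kappa=\|A\|_F/\sigma_{\min}(A),\qquad \kappa^2=m/\sigma_{\min}^2(A)\ge n.$$

The Kaczmarz method [12] projects the iterate onto one equation at a time. Strohmer and Vershynin [17] showed that a random choice of equation multiplies the expected squared error by at most $1-\kappa^{-2}$. Greedy variants [4] use the residual to make a better choice. To avoid computing the whole residual, one can draw $s$ rows and take the one with the largest residual. This is the sampling Kaczmarz–Motzkin method [5, 7], and it is the basis of the semi-randomized method in [11]. Block variants project onto several equations at once [15, 20].

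Wu and Chang [18] extended the semi-randomized method in two ways. Their Algorithm 4 projects onto the $k$ sampled rows with the largest residuals. Their Algorithm 5 solves (1.1) by letting each column choose its own row from a *shared* sample $\Omega_t$. For the latter, [18, Theorem 3.3] gives the one-step convergence factor
$$1-\sigma_{\min}^2(A_{\Omega_t})/\|A_{\Omega_t}\|_F^2.\tag{1.2}$$
This factor depends only on the sample, so a good sample is good for every right-hand side.

However, the proof of (1.2) uses $\|A_{\Omega_t}e\|\ge\sigma_{\min}(A_{\Omega_t})\|e\|$, as does the proof of the block bound [18, Theorem 3.2]. With the smallest nonzero singular value, this holds for all errors $e$ only if the sample has rank $n$. For instance, if $A=I$ and $e$ is a coordinate vector whose row is not sampled, the step makes no progress. Most experiments with multiple right-hand sides in [18] have $s<n$, such as $s=50$ and $n=500$.

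In this work, we ask how far a guarantee for all right-hand sides extends to small samples. Let $T_*$ be the number of iterations after which a given sequence of samples has halved the squared error for every consistent right-hand side. This quantity matters when $k_b$ is unrestricted, and when stored samples are reused on right-hand sides computed from earlier solutions.

If the rows are chosen without looking at the residual, the error is multiplied by a matrix, and the question concerns its norm. See [10] for random orders and [19] for the cyclic order. The greedy iteration, by contrast, is nonlinear and discontinuous in the error. Expectation bounds [5, 7] and concentration bounds [2] concern a fixed initial error, while the general theory of adaptive solvers in [16] gives rates along stopping times. Inputs that depend on the random choices have been studied for linear sketches [8]. We know of no earlier nearly sharp bounds on $T_*$ for the greedy methods with $1<s<n$.

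We prove the following results, where $L=\ln(4n)$ and $C$ is an absolute constant.

1. For $k=1$, every matrix satisfies $\mathbb E T_*=O(\kappa^2(1+L/\sqrt s))$. This order is attained for bounded $s$ and for $s\ge L^2$.
2. For every $k$, every matrix satisfies $\mathbb E T_*=O(\kappa^2+L^2\kappa^4/s^2)$.
3. If $m$ is large, $s\le\sqrt m$ and $C\ln^2m\le k\le s/C$, some matrix with $\kappa^2=\Theta(m)$ has $T_*=\Omega(\kappa^4/(s^2\ln m))$ with probability at least $9/10$. In this range, the second bound is therefore sharp up to logarithms.
4. If $m$ is large, $k\ge2$ and $Ck\ln^2m\le s\le\sqrt m$, some matrix with $\kappa^2=\Theta(m)$ has $T_*=\Omega(\kappa^3/(s\sqrt k\ln m))$ with probability at least $9/10$.

Thus, with one working row, samples of size $L^2$ already give $O(\kappa^2)$ iterations for all right-hand sides. With blocks in the ranges above, the required sample size is $\kappa$, up to logarithms. On the same matrix and the same samples, enlarging the block can nearly square $T_*$. These are worst-case statements, and they do not predict slow convergence for a few right-hand sides fixed in advance.

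Section 2 recalls the method and two known inequalities. Section 3 proves the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes.

We write $a_i^\top$ for the $i$-th row of $A$, $A_J$ for the submatrix with row indices $J$, and $A^\dagger$ for the Moore–Penrose inverse. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the semidefinite order by $\preceq$. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. The semi-randomized method and two inequalities

In this section, we define the method and its uniform convergence factor, and state the results that we quote.

### 2.1. The semi-randomized block Kaczmarz method with shared samples

The following scheme is Algorithm 4 of [18] when $k_b=1$, and Algorithm 5 of [18] when $k=1$. In the notation used there, $s=\eta m$ and $k=k_{max}$.

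> **Algorithm 1.**
>
> **Input:** $A$, $B$, $X_0$, and integers $1\le k\le s\le m$.
>
> For $t=0,1,\dots$ do
>
> 1. Draw an $s$-element subset $\Omega_t$ of $\{1,\dots,m\}$, uniformly and independently of the past.
> 2. For each column $x$ of $X_t$, with corresponding column $b$ of $B$, let $J\subseteq\Omega_t$ index the $k$ largest values of $|b_i-a_i^\top x|$.
> 3. Replace each such $x$ by $x+A_J^\dagger(b_J-A_Jx)$ to obtain $X_{t+1}$.

Let $e_t$ be the error of one column, let $J_t$ be its block, and put $d_t=e_t-e_{t+1}$. Then $d_t$ is the orthogonal projection of $e_t$ onto the row space of $A_{J_t}$. In particular, $a_i^\top e_t=a_i^\top d_t$ for $i\in J_t$. Since $J_t$ contains a row of largest sampled residual,
$$\|e_{t+1}\|^2=\|e_t\|^2-\|d_t\|^2,\qquad |a_i^\top e_t|\le\|d_t\|\quad(i\in\Omega_t).\tag{2.1}$$
Averaging over the sample gives the familiar bound
$$\mathbb E\|e_T\|^2\le(1-\kappa^{-2})^T\|e_0\|^2\tag{2.2}$$
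for an initial error that does not depend on the samples. Our subject is instead
$$\rho_T=\sup_{e_0\ne0}\frac{\|e_T\|^2}{\|e_0\|^2},\qquad T_*=\min\{T:\rho_T\le1/2\}.$$
The supremum also runs over all ways of breaking ties. Hence $\rho_T$ is a function of $\Omega_0,\dots,\Omega_{T-1}$, and it is nonincreasing in $T$. The lower bounds will hold under every tie-breaking rule.

### 2.2. Sampling and trace inequalities

The first tool is Hoeffding's comparison [9, Theorem 4]; see [6] for the matrix form. The expectation of a continuous convex function of a sum of $s$ items drawn without replacement is at most its expectation when the items are drawn with replacement. In particular, the Chernoff bounds apply to the number $Z$ of sampled rows in a fixed set. With $\mu=\mathbb EZ$, they read
$$\Pr(Z\le\mu/2)\le \mathrm e^{-\mu/8},\qquad \Pr(Z\ge a)\le(\mathrm e\mu/a)^a\quad(a\ge\mu).\tag{2.3}$$

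The second tool is the Araki–Lieb–Thirring inequality [3]. For positive semidefinite $Y,H$ and real $p\ge1$,
$$\operatorname{tr}\big[(YHY)^p\big]\le\operatorname{tr}\big[Y^{2p}H^p\big].\tag{2.4}$$

## 3. Upper bounds for all right-hand sides

In this section, we compare Algorithm 1 with a linear iteration that uses the same samples and starts from the same error. The linear iteration contracts all vectors at once. We show that the two errors cannot lose their correlation unless Algorithm 1 makes progress.

### 3.1. A linear comparison iteration

Write $G_t=A_{\Omega_t}$, and for $\omega>0$ let
$$Y_t=(I+\omega G_t^\top G_t)^{-1}.$$

**Lemma 3.1.** *If $s\le\kappa^2$, then $\mathbb E(I+G_t^\top G_t)^{-1}\preceq\big(1-\frac{s}{3\kappa^2}\big)I$.*

*Proof.* Fix a unit vector $x$. For positive semidefinite $S$,
$$x^\top(I+S)^{-1}x=\max_{\|y\|\le1}\big(2x^\top y-y^\top(I+S)y\big),$$
and the right side is a continuous convex function of $S$. By Hoeffding's comparison, we may assume that the rows $g_1^\top,\dots,g_s^\top$ of $G=G_t$ are drawn independently.

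Put $x_0=x$, $u_j=\frac12g_j^\top x_{j-1}$ and $x_j=x_{j-1}-u_jg_j$. Then $\|x_j\|^2=\|x_{j-1}\|^2-3u_j^2$, and so
$$x^\top(I+G^\top G)^{-1}x=\min_{z}\big(\|x-G^\top z\|^2+\|z\|^2\big)\le\|x_s\|^2+\sum_ju_j^2=1-\tfrac23\big(1-\|x_s\|^2\big).$$
The conditional expectation of $3u_j^2$ is at least $\frac34\kappa^{-2}\|x_{j-1}\|^2$. Since $s\le\kappa^2$,
$$\mathbb E\|x_s\|^2\le\exp\Big(-\frac{3s}{4\kappa^2}\Big)\le1-\frac{s}{2\kappa^2},$$
and the lemma follows. ∎

The next lemma applies (2.4) to a product of random contractions, a technique taken from Huang, Niles-Weed, Tropp and Ward [10, Section 7].

**Lemma 3.2.** *Let $s\le\kappa^2$, $\omega\ge1/L$ and $W=\lceil8L\kappa^2/s\rceil$. With probability at least $1/2$,*
$$\|Y_{W-1}\cdots Y_0\|\le1/2.$$

*Proof.* Let $H_0=I$ and $H_{t+1}=Y_tH_tY_t$, so that $\|H_W\|=\|Y_{W-1}\cdots Y_0\|^2$. Since $L>1$ and $2L\omega\ge1$, Bernoulli's inequality gives $Y_t^{2L}\preceq(I+G_t^\top G_t)^{-1}$. The matrices $Y_t$ and $H_t$ are independent. By (2.4) and Lemma 3.1,
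$$\mathbb E\operatorname{tr}H_W^L\le n\Big(1-\frac s{3\kappa^2}\Big)^W\le n\,\mathrm e^{-8L/3}.$$
As $n=\mathrm e^L/4$, Markov's inequality yields $\Pr(\|H_W\|>1/4)\le4^Ln\,\mathrm e^{-8L/3}\le1/4$. ∎

### 3.2. Convergence of the semi-randomized methods

Let $\beta$ be the minimum, over all sets $J$ of $k$ rows, of the smallest nonzero singular value of $A_J$. For $k=1$ we have $\beta=1$. The comparison below is similar in spirit to the persistence of excitation arguments of adaptive control [1].

**Theorem 3.3.** *Let $A$ have unit rows and full column rank. If $s\le\kappa^2$, then $\mathbb E\rho_T\le2\mathrm e^{-T/\tau}$ for all $T$, where*
$$\tau=72\kappa^2\left(1+\min\left\{\frac{2L}{\beta\sqrt s},\ \frac{18L^2\kappa^2}{s^2}\right\}\right).\tag{3.1}$$
*If $s>\kappa^2$, the same inequality holds with $\tau=C\kappa^2$. In both cases $\mathbb ET_*=O(\tau)$.*

*Proof.* Suppose first that $s\le\kappa^2$, and fix samples for which the event of Lemma 3.2 occurs. Take any run with $\|e_0\|=1$, and put
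$$R=\sum_{t<W}\|d_t\|^2=1-\|e_W\|^2.$$
Let $y_0=e_0$ and $y_{t+1}=Y_ty_t$. From $y_t=y_{t+1}+\omega G_t^\top G_ty_{t+1}$ we get $\|y_t\|^2\ge\|y_{t+1}\|^2+2\omega\|G_ty_{t+1}\|^2$. Hence
$$\|y_t\|\le1,\qquad\sum_{t<W}\|G_ty_{t+1}\|^2\le\frac1{2\omega}.\tag{3.2}$$
Moreover,
$$e_t^\top y_t-e_{t+1}^\top y_{t+1}=\omega(G_te_t)^\top(G_ty_{t+1})+d_t^\top y_{t+1}.\tag{3.3}$$

Sum (3.3) over $t<W$. The left side becomes $1-e_W^\top y_W\ge1/2$. By (2.1), $\|G_te_t\|\le\sqrt s\,\|d_t\|$. Thus (3.2) and the Cauchy–Schwarz inequality bound the sum of the first terms on the right by $\sqrt{\omega sR/2}$.

We bound the sum of the second terms in two ways. It is at most $\sqrt{WR}$, because $\|y_{t+1}\|\le1$. Also, $d_t=A_{J_t}^\top z$ for some $z$ with $\|z\|\le\|d_t\|/\beta$. Since $J_t\subseteq\Omega_t$, this gives $d_t^\top y_{t+1}\le\|d_t\|\,\|G_ty_{t+1}\|/\beta$, and the sum is at most $\sqrt{R/(2\omega\beta^2)}$. Squaring, we obtain
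$$\frac1R\le D:=4\omega s+\min\Big\{8W,\ \frac4{\omega\beta^2}\Big\}.$$

In particular, $D\ge1$. The event of Lemma 3.2 does not depend on the run, so $\rho_W\le1-1/D$ on that event, and $\mathbb E\rho_W\le1-1/(2D)$. The factor $\rho_T$ is at most the product of the corresponding factors for $\lfloor T/W\rfloor$ disjoint windows, and these are independent. Therefore
$$\mathbb E\rho_T\le\exp\Big(-\frac{\lfloor T/W\rfloor}{2D}\Big)\le2\exp\Big(-\frac T{2WD}\Big).$$

Note that $W\le9L\kappa^2/s$. The choice $\omega=\max\{1/L,\,1/(\beta\sqrt s)\}$ gives $D\le4s/L+8\sqrt s/\beta$, and hence the first alternative in (3.1). The choice $\omega=1/L$ gives $D\le4s/L+8W$, and hence the second.

If $s>\kappa^2$, form $G_t$ from a uniformly random subset of $\Omega_t$ of size $\lfloor\kappa^2\rfloor$. The proof of the second alternative does not require $G_t$ to contain the working rows, so it applies with this sample size. It gives $\tau=O(\kappa^2+L^2)=O(\kappa^2)$, since $\kappa^2\ge n$.

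Finally, $\Pr(T_*>T)=\Pr(\rho_T>1/2)\le4\mathrm e^{-T/\tau}$, so $\mathbb ET_*=O(\tau)$. ∎

Taking $k=1$ bounds the iteration count of Algorithm 5 of [18] independently of $k_b$. Sharing the sample is essential here. If $A=I$, $s<n$, and every column draws its own samples, then each column misses a given row for $T$ steps with positive probability. The time needed by the slowest column then grows without bound as $k_b\to\infty$.

## 4. Examples and lower bounds

In this section, we show how far Theorem 3.3 can be improved.

### 4.1. A single working row

Two standard examples suffice for $k=1$.

**Example 4.1.** Let half of the rows equal $(\cos\vartheta,\sin\vartheta)$ and half equal $(\cos\vartheta,-\sin\vartheta)$, where $0<\vartheta\le\pi/8$. Then $\kappa^2=1/\sin^2\vartheta$. If $e_0$ is orthogonal to one of the rows, every step multiplies its norm by $1$ or by $\cos2\vartheta=1-2/\kappa^2$. Thus $T_*=\Omega(\kappa^2)$ for every $s$.

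**Example 4.2.** Let $A=I_n$, so that $\kappa^2=n$. Then $\rho_T=1$ until every row has been sampled. For bounded $s$, the coupon collector bound shows that $\mathbb ET_*$ has order $\kappa^2\ln n$.

### 4.2. A nearly matching lower bound for blocks

In the next construction, almost all rows have small inner products with a certain plane. Only a few rare rows can remove an error in this plane, and they are sampled about once in $m/s$ steps. We arrange for the error to be almost orthogonal to each rare row when that row arrives.

Two ideas make this possible. First, $\Delta$ projections onto successive nearby lines turn a vector through a right angle at a cost of only $O(1/\Delta)$ in squared norm. This is a classical device in the study of products of projections; see, for example, [13]. Second, the schedule of turns is stored in a small component of the initial error, which the greedy rule reads as it runs. That a contracting piecewise affine map can have exponentially many itineraries was shown by Kruglikov and Rypdal [14].

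**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$m\ge C,\qquad s\le\sqrt m,\qquad C\ln^2m\le k\le s/C,\qquad C\ln m\le n\le m/4.$$
*Then there is an $m\times n$ matrix with unit rows and $m\le\kappa^2\le Cm$ such that, under every tie-breaking rule,*
$$\Pr\left(T_*>\Big\lfloor\frac{c\,m^2}{s^2\ln m}\Big\rfloor\right)\ge\frac9{10}.$$

*Proof.* Let $T=\lfloor cm^2/(s^2\ln m)\rfloor$, $r=\lceil\log_2m\rceil$ and $\delta=2^{-r}\le1/m$.

**Step 1: the matrix.** We name $5r+4$ of the coordinates:

- the *head* $(u,v,w,z_1,\dots,z_r)$;
- the *tape*, consisting of $p_i=(p_{i1},p_{i2})$ and $q_i=(q_{i1},q_{i2})$ for $1\le i\le r$;
- a padding coordinate $y$.

Each remaining coordinate receives one coordinate row. These coordinates vanish in all errors constructed below, so we omit them from the notation.

For $1\le i\le r$ and a sign $\epsilon=\pm1$, define the linear forms
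$$\bar w=\delta u-w,\qquad h_0=\delta v-\sum_i2^{-i}z_i,\qquad h_i^\epsilon=z_i-\epsilon\bar w,$$
$$f_i=2p_{i1}-q_{i1},\qquad f_i^\epsilon=\epsilon p_{i2}+q_{i1}-q_{i2}.$$
The matrix is built from the two *rare* forms $v-u$ and $v+u$, together with the forms in this table.

| | Filler form | Forced forms | Switch forms |
|---|---|---|---|
| Group I | $4w$ | $8w+h_0,\quad 8w+f_i$ | $4w+f_i^\epsilon,\quad 4w+f_i^\epsilon+h_i^\epsilon$ |
| Group II | $4\bar w$ | $8\bar w+z_i,\quad 8\bar w+q_{i1},\quad 8\bar w+q_{i2}$ | none |

Each of these forms $g$ has a coefficient vector of norm $\|g\|<9$. It gives the two unit rows
$$\tfrac1{10}\Big(g\pm\sqrt{100-\|g\|^2}\;y\Big).\tag{4.1}$$
When $y=0$, both have residual $|g|/10$ in absolute value.

Include each of the four rare rows once, and each forced or switch row $\lceil4(m/s)\ln m\rceil$ times. There are $O((m/s)\ln^2m)$ forced and switch rows in all. For large $C$, this number is at most $m/20$, and a sample contains at most $k/6$ of them on average. Divide the remaining rows as evenly as possible among the four filler rows. Each filler form then accounts for at least $m/3$ rows.

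**Step 2: the condition number.** A pair (4.1) contributes at least $(g^2+y^2)/50$ to $\|Ae\|^2$. Keeping $r$ pairs for each filler form and one pair for every other form, we get
$$50\|Ae\|^2\ge y^2+16r(w^2+\bar w^2)+\sum_{g\text{ not a filler}}g^2.$$
The rare forms control $u$ and $v$. Each of $z_i,q_{i1},q_{i2},f_i,f_i^{+1}$ is a distinct non-filler form minus once or twice a filler form. Finally,
$$p_{i1}=\tfrac12(f_i+q_{i1}),\qquad p_{i2}=f_i^{+1}-q_{i1}+q_{i2}.$$
Summing squares over $i$ gives $\|e\|^2=O(\|Ae\|^2)$. On the other hand, the unit vector along $v$ has $\|Ae\|^2\le(4+m\delta^2)/100\le1$. Thus $m\le\kappa^2\le Cm$.

**Step 3: the selected blocks.** Call a sample *regular* if it contains:

- a copy of every forced or switch row;
- fewer than $k$ forced and switch rows in total;
- at least $k$ rows of each filler form.

A given forced or switch row is missed with probability at most $m^{-4}$. By (2.3), a sample is irregular with probability at most
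$$(16r+2)m^{-4}+2^{-k}+2\mathrm e^{-s/24}\le m^{-3}.$$

For $\alpha\in\{\pm1\}^r$, define the subspaces
$$\mathcal R=\{y=\bar w=0,\ \ z_i=q_{i1}=q_{i2}=0\text{ for all }i\},$$
$$\mathcal W_\alpha=\{y=w=h_0=0,\ \ h_i^{\alpha_i}=f_i=f_i^{\alpha_i}=0\text{ for all }i\}.$$
Suppose that the sample is regular and that the current error $e$ satisfies the following condition, where $\theta=\delta u$.

**(H)** We have $u>0$ and $|v|\le u$. The tape has norm at most $\theta/3$. Every rare form represented in the sample has absolute value at most $\theta$.

Under (H), the values $|f_i|$, $|f_i^\epsilon|$, $|q_{i1}|$ and $|q_{i2}|$ are at most $\theta$. We claim that:

- **(a)** if $e\in\mathcal W_\alpha$, the step projects $e$ onto $\mathcal R$;
- **(b)** if $e\in\mathcal R$ and $\operatorname{sign}p_{i2}=\alpha_i$ for all $i$, the step projects $e$ onto $\mathcal W_\alpha$.

In case (a), $w=h_0=0$, $\bar w=\theta$, $|z_i|=\theta$ and $|h_i^\epsilon|\le2\theta$. All forms of Group I have absolute value at most $3\theta$. In Group II, the filler equals $4\theta$ and the forced forms are at least $7\theta$. The block therefore consists of all sampled forced rows of Group II and at least one filler row of that group. Both signs in (4.1) occur for each forced form. Hence the block spans exactly $y,\bar w,z_i,q_{i1},q_{i2}$, which proves (a).

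In case (b), $w=\theta$, $h_i^\epsilon=0$, $|h_0|\le\theta$, and all forms of Group II vanish. In Group I, the filler equals $4\theta$ and the forced forms are at least $7\theta$. Both switch forms with indices $(i,\epsilon)$ equal $4\theta+\epsilon p_{i2}>0$. They lie strictly above the filler if $\epsilon=\alpha_i$, and strictly below it otherwise. Hence the block spans exactly $y,w,h_0,f_i,f_i^{\alpha_i},h_i^{\alpha_i}$, which proves (b). Neither conclusion depends on how ties are broken.

Now let $\alpha^0,\dots,\alpha^T$ be arbitrary sign vectors. The *planned run* starts in $\mathcal W_{\alpha^0}$. Its round $j$, for $0\le j<T$, consists of steps $2j$ and $2j+1$, which project onto $\mathcal R$ and then onto $\mathcal W_{\alpha^{j+1}}$. These projections act separately on the head and on each pair $(p_i,q_i)$, so we may study the parts one at a time.

**Step 4: the tape can store any signs.** Fix $i$. The equations $f_i=f_i^\epsilon=0$ say that $q_i=K_\epsilon p_i$, where
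$$K_\epsilon=\begin{pmatrix}2&0\\2&\epsilon\end{pmatrix},\qquad M_\epsilon:=I+K_\epsilon^\top K_\epsilon=\begin{pmatrix}9&2\epsilon\\2\epsilon&2\end{pmatrix}.$$
Round $j$ first sets $q_i=0$ without changing $p_i$. It then replaces $p_i$ by $M_\epsilon^{-1}p_i$, with $\epsilon=\alpha_i^{j+1}$.

The matrix $M_\epsilon$ maps the cone $\{(a,b):|b|<a\}$ into itself, and the second coordinate $2(\epsilon a+b)$ of the image has sign $\epsilon$. Define backwards
$$p_i^{(T)}=(1,0),\qquad p_i^{(j)}=M_{\alpha_i^{j+1}}\,p_i^{(j+1)}.$$
Start from $p_i=p_i^{(0)}$ and $q_i=K_{\alpha_i^0}p_i^{(0)}$. Then $\operatorname{sign}p_{i2}=\alpha_i^{j+1}$ before step $2j+1$, as (b) requires. This remains true if the whole tape is multiplied by a positive number.

**Step 5: the motion of the head.** Let $\xi_j=\sum_i2^{-i}\alpha_i^j$. By the choice of $\alpha^j$, this can be any odd multiple of $\delta$ in $(-1,1)$. The heads in $\mathcal W_{\alpha^j}$ form the line spanned by $(1,\xi_j,0,\delta\alpha^j)$. Start with the unit head on the line for $j=0$ that has $u>0$.

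Projection onto $\mathcal R$ divides $u$ by $1+\delta^2$ and leaves $v$ unchanged. The slope $v/u$ thus becomes $(1+\delta^2)\xi_j$, which still lies in $(-1,1)$. The next projection gives slope $\xi_{j+1}$. It keeps $u$ positive, because $1+(1+\delta^2)\xi_j\xi_{j+1}>0$. In particular, if $\xi_j=\pm(1-\delta)$, then
$$|v\mp u|\le\delta u\quad\text{before both steps of round }j.\tag{4.2}$$

The squared norm lost in a projection is at most the squared distance to any point of the target subspace. We use the point $(u,v,\delta u,0)$ for the first step and $u(1,\xi_{j+1},0,\delta\alpha^{j+1})$ for the second, each with the current values of $u,v$. Since $u\le1$, the head loses at most
$$2(r+1)\delta^2+\big((1+\delta^2)\xi_j-\xi_{j+1}\big)^2\le2(\xi_{j+1}-\xi_j)^2+2(r+2)\delta^2\tag{4.3}$$
in round $j$.

Scale the initial tape to have norm $\frac\delta3\min u$, where the minimum is taken over the planned run. The tape norm never increases. Hence all parts of (H) hold along the planned run, except possibly the condition on the rare forms.

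**Step 6: avoiding the rare rows.** Call a round *marked* if one of its two samples contains a rare row. Rounds are marked independently, with probability $\gamma\le8s/m$. The probability that some round contains both rare forms is at most $16Ts^2/m^2$. Suppose that this does not happen.

Set $\zeta_j=1-\delta$ if round $j$ contains $v-u$, and $\zeta_j=-(1-\delta)$ if it contains $v+u$. Interpolate linearly between consecutive marked rounds, and extend by constants at the ends. If no round is marked, take $\zeta_j=1-\delta$ throughout. Choose $\alpha^j$ so that $\xi_j$ is an odd multiple of $\delta$ nearest to $\zeta_j$.

By (4.2), condition (H) now holds at every step. If all $2T$ samples are regular, then (a), (b) and induction show that Algorithm 1 follows the planned run.

A gap of $\Delta$ rounds between consecutive marks contributes at most $4/\Delta$ to $\sum_j(\zeta_{j+1}-\zeta_j)^2$. This sum is therefore at most
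$$Z=\sum_{\substack{j<j'\\ j,\,j'\text{ marked}}}\frac4{j'-j},\qquad\text{and}\qquad\mathbb EZ\le4T\gamma^2(1+\ln T).$$
Since $|\xi_j-\zeta_j|\le\delta$, it follows from (4.3) that the head loses at most $4Z+(2r+20)\delta^2T$ in total. The expectation of this bound is
$$O(Ts^2\ln m/m^2)=O(c).$$

Take $c$ small and $C$ large. By Markov's inequality and a union bound, with probability at least $9/10$ all samples are regular, no round contains both rare forms, and the head loses at most $1/4$. In that case
$$\rho_T\ge\frac{\|e_{2T}\|^2}{\|e_0\|^2}\ge\frac{3/4}{1+\delta^2}>\frac12.\qquad∎$$

For instance, let $k$ and $s$ both have order $\ln^2m$. On the matrix of Theorem 4.3, the block method needs $\Omega(m^2/\ln^5m)$ iterations. With the same samples and $k=1$, Theorem 3.3 gives $O(m)$.

### 4.3. Blocks of two or more rows

The preceding construction needs room in the block for the $r$ binary digits of a direction. With a smaller block, we can wait until a suitable direction is sampled. The turns are then slower, but a polynomial loss remains, even for $k=2$.

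**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$m\ge C,\qquad k\ge2,\qquad Ck\ln^2m\le s\le\sqrt m,\qquad s\le n\le m/4.$$
*Then there is an $m\times n$ matrix with unit rows and $m/2\le\kappa^2\le2m$ such that, under every tie-breaking rule,*
$$\Pr\left(T_*>\Big\lfloor\frac{c\,m^{3/2}}{s\sqrt k\,\ln m}\Big\rfloor\right)\ge\frac9{10}.$$

*Proof.* Let $T$ be the integer in the statement, and put
$$N=\Big\lfloor\frac s{100k\ln m}\Big\rfloor,\qquad Q=\Big\lfloor\frac m{8s}\Big\rfloor.$$

**Step 1: the matrix.** Write the error as $(w,v)\in\mathbb R^{2N}\oplus\mathbb R^2$, and treat the remaining coordinates as before. In $\mathbb R^{2N}$ take two banks, numbered $0$ and $1$, of $N$ unit vectors each. We call these vectors *anchors*. Distinct anchors have inner product $1/2$ within a bank and $-1/20$ across banks. The prescribed Gram matrix is $\succeq I/2$, so such vectors exist and satisfy $\sum ff^\top\succeq I/2$.

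In $\mathbb R^2$, let
$$\phi_\ell=\frac{\pi\ell}{2(Q+1)},\qquad g_\ell=(-\sin\phi_\ell,\cos\phi_\ell),\qquad0\le\ell\le Q+1.$$
Thus $g_\ell^\perp$ is the line at angle $\phi_\ell$. For a small $\varepsilon>0$ to be fixed later, the rows are:

- the two *rare* rows $g_0$ and $g_{Q+1}$;
- for each anchor $f$, its *tilted* rows $(f\pm\varepsilon g_\ell)/\sqrt{1+\varepsilon^2}$, for $1\le\ell\le Q$;
- copies of the anchors, dividing the remaining rows as evenly as possible.

At least $m/2$ rows are of the last kind, so each anchor has at least $20k(m/s)\ln m$ copies. We have $\sigma_{\min}^2(A)\ge1/2$. A unit vector in $\mathbb R^2$ has $\|Ae\|^2\le1+m\varepsilon^2\le2$ for small $\varepsilon$. This gives the bounds on $\kappa^2$.

Call a sample *regular* if it contains at least $k$ copies of every anchor, and fewer than $N$ tilted rows from each bank. The mean number of tilted rows from a bank is at most $N/4$. By (2.3), a sample is irregular with probability at most $m^{-3}$ when $C$ is large. In a regular sample, each bank has an anchor none of whose tilted rows is sampled.

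**Step 2: the component $w$ can prescribe the anchors.** Let $f^{-1},f^0,\dots,f^T$ be any anchors with $f^t$ in bank $t\bmod2$. Put $\lambda_T=1$ and $w_T=f^T+f^{T-1}/20$, and define backwards
$$\lambda_t=20\,(f^{t-1})^\top w_{t+1},\qquad w_t=w_{t+1}+\lambda_tf^t.$$
We claim that $\lambda_t>0$, $w_t\perp f^{t-1}$ and $\|w_t-\lambda_tf^t\|\le\lambda_t/5$. This is clear for $t=T$. If it holds for $t+1$, then
$$\lambda_t\ge20\big(\tfrac12-\tfrac15\big)\lambda_{t+1}=6\lambda_{t+1},\qquad\|w_{t+1}\|\le\tfrac65\lambda_{t+1}\le\tfrac15\lambda_t,$$
and $(f^{t-1})^\top w_t=\lambda_t/20-\lambda_t/20=0$. This proves the claim.

Consequently, for $t<T$, the vector $w_{t+1}$ is the projection of $w_t$ onto $(f^t)^\perp$, and
$$(f^t)^\top w_t=\lambda_t,\qquad|f^\top w_t|\le0.7\lambda_t\quad\text{for every other anchor }f.\tag{4.4}$$
Rescale the $w_t$ and $\lambda_t$ so that $\|w_0\|=\frac14\sin\phi_1$.

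**Step 3: waiting and moving.** Suppose that $v_t$ has one of the angles $\phi_\ell$, that $1/2\le\|v_t\|\le1$, and that the sample is regular. Each value $|g_\ell^\top v_t|$ is then either zero or at least $\frac12\sin\phi_1>\lambda_t$. By (4.4), for small $\varepsilon$, all other anchors and their tilted rows have residuals below $\lambda_t$. We use two kinds of step.

- *Wait.* No tilted row of $f^t$ is sampled. If no rare row is sampled, the block consists of copies of $f^t$, and $v_t$ is unchanged. If exactly one rare row $g$ is sampled, it joins the block unless $g^\top v_t=0$. In either case $v_t$ is projected onto $g^\perp$.
- *Move.* No rare row is sampled, and the only sampled tilted row of $f^t$ is $(f^t+\varepsilon g)/\sqrt{1+\varepsilon^2}$, where $g=\pm g_\ell$ and $g^\top v_t>0$. For small $\varepsilon$, its residual exceeds $\lambda_t$. The block spans $f^t$ and $g_\ell$, so $v_t$ is projected onto $g_\ell^\perp$.

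Since $k\ge2$, the block always contains a copy of $f^t$, and $w_t$ evolves as in Step 2. There are finitely many sequences of anchors, and the numbers $\lambda_t$ do not depend on $\varepsilon$. Hence one value of $\varepsilon$, chosen before sampling, meets all these requirements.

**Step 4: crossing between two rare rows.** Call a step *marked* if its sample contains a rare row. The probability that some sample contains both rare rows is at most $Ts^2/m^2$. Condition on which rare rows occur in which samples, and assume that no sample contains both.

We plan a sequence of angles for $v$. Start with a unit vector on the line $g^\perp$ of the first rare row $g$ sampled, or at angle $0$ if there is none. Wait at all steps except those specified below.

Consider consecutive marked steps, $\Delta$ apart, with different rare rows. By symmetry, suppose that the angle must increase from $0$ to $\pi/2$. If $\Delta=1$, the plan makes one jump of size $\pi/2$. Otherwise put
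$$D=\Delta-1,\qquad H=\big\lfloor\min\{D,\sqrt{DN},Q\}\big\rfloor.$$
Divide the $D$ intermediate steps into $H$ consecutive slots, and $\{1,\dots,Q\}$ into $H$ consecutive cells, both as evenly as possible.

At a step in slot $j$, the *candidates* are the tilted rows with a minus sign whose anchor is in the current bank and whose index $\ell$ is in cell $j$. The step is *useful* if some sampled candidate is the only sampled tilted row of its anchor. At the first useful step of each slot, choose such an anchor and move. The sign is correct, since $-g_\ell^\top v>0$ when the angle of $v$ is below $\phi_\ell$. The second rare row completes the crossing.

An unmarked sample is uniform among the $m-2$ non-rare rows. Each cell has at least $Q/(2H)$ indices, so the mean number $\nu$ of sampled candidates is at least $N/(32H)$. Let $Z$ count the sampled candidates that are alone among the tilted rows of their anchor. Then
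$$\mathbb EZ\ge\nu\Big(1-\frac{2Qs}{m-2}\Big)\ge\frac\nu2,\qquad\mathbb EZ^2\le\nu+\nu^2.$$
A step is therefore useful with probability at least $(\mathbb EZ)^2/\mathbb EZ^2\ge\frac18\min\{1,\nu\}$.

Each slot has at least $\max\{1,D/(2H)\}$ steps, and $DN\ge H^2$. Thus the slots contain a useful step independently, each with probability at least $c_0=1-\mathrm e^{-1/512}$.

A cell has at most $2Q/H$ indices. Hence a jump that passes over $i$ unsuccessful slots changes the angle by at most $(i+2)\pi/H$. The expected sum of squared jumps in the crossing is at most
$$(H+1)\sum_{i\ge0}(1-c_0)^i\frac{(i+2)^2\pi^2}{H^2}=O\Big(\frac1H\Big)=O\Big(\frac1\Delta+\frac1{\sqrt{\Delta N}}+\frac1Q\Big).\tag{4.5}$$
The last bound also covers $\Delta=1$.

**Step 5: the total loss.** Steps are marked independently with probability $\gamma\le2s/m$. The expected number of gaps of length $\Delta$ is at most $T\gamma^2(1-\gamma)^{\Delta-1}$. We sum (4.5) over $\Delta\le T$ and use $s\le\sqrt m$. On the event that no sample contains both rare rows, the squared jumps have expected total
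$$O\Big(T\gamma\big(\gamma\ln m+\sqrt{\gamma/N}+1/Q\big)\Big)=O\Big(\frac{Ts\sqrt k\,\ln m}{m^{3/2}}\Big)=O(c).$$

Take $c$ small and $C$ large. With probability at least $9/10$, all samples are regular, none contains both rare rows, and the squared jumps sum to at most $1/4$. A jump of size $\psi$ multiplies $\|v\|^2$ by $\cos^2\psi\ge1-\psi^2$, so the planned vectors satisfy $\|v_t\|^2\ge3/4$.

Regularity supplies an anchor for every waiting step. Choose $w_0$ by Step 2 for the resulting sequence of anchors. Step 3 and induction show that Algorithm 1 follows the plan. Therefore
$$\rho_T\ge\frac{3/4}{1+1/16}>\frac12.\qquad∎$$

Together, the bounds locate the sample size at which $O(\kappa^2)$ iterations suffice for all right-hand sides.

**Corollary 4.5.** *Every matrix with unit rows and full column rank satisfies $\mathbb ET_*=O(\kappa^2)$ if $k=1$ and $s\ge L^2$, or if $k$ is arbitrary and $s\ge L\kappa$. Conversely, let $m\to\infty$ with $k\ge2$ and*
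$$Ck\ln^2m\le s=o\big(\sqrt m/\ln^2m\big).$$
*Then there are matrices with $\kappa=\Theta(\sqrt m)$ for which $\mathbb ET_*/\kappa^2\to\infty$.*

*Proof.* The first statement follows from Theorem 3.3. For the second, use Theorem 4.3 when $k\ge C\ln^2m$, and Theorem 4.4 otherwise. ∎

**Remark 4.6.** In both constructions, the slow initial error belongs to a finite list that does not depend on the samples. Taking $X_0=0$ and the negatives of these vectors as the columns of the solution gives one fixed system (1.1) whose slowest column obeys the lower bound. This system has exponentially many columns. That is unavoidable for a polynomial slowdown: by (2.2) and a union bound, $k_b$ fixed columns all have their squared errors halved within $\lceil\kappa^2\ln(20k_b)\rceil$ iterations, with probability at least $9/10$.

## 5. Conclusions

The guarantee of Wu and Chang that a shared sample serves all right-hand sides extends far below sample size $n$, once it is measured over several steps. With one working row, samples of size $\ln^2(4n)$ give the optimal worst-case order $\kappa^2$. With blocks, an additional term $\kappa^4/s^2$ appears, up to logarithms, and it is necessary in the range of Theorem 4.3. By (3.1), a polynomial loss of this kind requires ill-conditioned blocks.

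The lower bounds concern the first halving of the error in exact arithmetic. They use repeated rows and finely tuned right-hand sides, and the parameter $\varepsilon$ in Theorem 4.4 is exponentially small. Two gaps remain. For $k=1$, we do not know whether the factor $L/\sqrt s$ is sharp when $1\ll s\ll L^2$. For fixed $k\ge2$, in the range of Theorem 4.4, the worst case lies between $\kappa^3/s$ and $\kappa^4/s^2$, up to logarithms.
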